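\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ind{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}

\title{The Cost of Not Trusting Linear Valuations\\ in Feature-based Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When valuations are linear in the features up to an unknown i.i.d.\ noise, a seller can achieve $\tilde O(T^{2/3})$ regret. We ask what it costs to compete with the pricing policies that this model suggests when the model itself may be false. We study (a) ``index policies'' $\phi(x^\top\theta)$, which are the optimal policies of the model, and (b) ``partially linear policies'' $x^\top\beta+\phi(x^\top\theta)$, where $\phi$ is Lipschitz. For (a), every algorithm has $\tilde\Omega(T^{5/7})$ regret, even one that may stop as soon as it refutes the model. We give an algorithm of that kind with matching regret. It yields a single algorithm with $\tilde O(T^{2/3})$ regret under the model and $\tilde O(T^{3/4})$ regret on every data sequence. For (b), the minimax regret is $\tilde\Theta(T^{3/4})$, and the two guarantees are incompatible: keeping regret $B\in[T^{2/3},T^{3/4}]$ under the model costs $\tilde\Theta(TB^{-1/3})$ outside it. The lower bounds hold for i.i.d.\ data with Lipschitz demand and $O(\log^2T)$ features.
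\end{abstract}

\section{INTRODUCTION}

A seller of differentiated products has to learn prices from features, and sees only whether each offer is accepted.

\fbox{\parbox{0.96\textwidth}{Feature-based pricing. In round $t=1,\ldots,T$:
\begin{enumerate}[itemsep=0pt]
\item The seller sees a feature vector $x_t\in\R^d$. The customer holds a private valuation $y_t$.
\item The seller posts $v_t$, observes $\ind(v_t\le y_t)$, and earns $r_t(v_t)$, where $r_t(v):=v\,\ind(v\le y_t)$.
\end{enumerate}}}

\citet{xw22} proposed two ways to study this game under weak assumptions. Their Linear Policy (LP) problem restricts the benchmark to prices $x^\top\beta$ and leaves the data arbitrary. Its minimax regret has order $T^{2/3}$. Their Linear Valuation (LV) problem assumes $y_t=x_t^\top\theta^*+N_t$ with unknown i.i.d.\ noise and leaves the benchmark unrestricted. For LV they obtained $\tilde O(T^{3/4})$ by running EXP-4 over the policies that are optimal for some parameter and some noise law. They conjectured that the true exponent exceeds $2/3$, because the seller must learn a whole price curve together with $\theta^*$.

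Later algorithms reached $\tilde O(T^{2/3})$ in LV, for Lipschitz noise \citep{tullii} and for arbitrary noise with well-conditioned random features \citep{xw26}. They estimate $\theta^*$ by regression and pool observations across features, and their guarantees require the model. An EXP-4 agent, on the other hand, competes with its policy set on any data. This leaves two questions. Is $T^{2/3}$ attainable for these policies without the model? If it is not, must the seller choose between the fast rate and the agnostic guarantee?

We answer both questions for two benchmarks. Below, $\|\theta\|_2,\|\beta\|_2\le1$, the link $\phi:[-1,1]\to[0,1]$ is $1$-Lipschitz, and $\clip$ is the projection onto $[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Index Policy (\textbf{IP}): compete with the class $\Pi_{IP}$ of policies $x\mapsto\phi(x^\top\theta)$. Every such policy with $\phi>0$ is optimal in some linear valuation model (Appendix~\ref{app:link}).
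\item Partially Linear Policy (\textbf{PL}): compete with the class $\Pi_{PL}$ of policies $x\mapsto\clip(x^\top\beta+\phi(x^\top\theta))$. These are sums of an LP benchmark and an LV benchmark.
\end{enumerate}
We also consider sellers who may raise an \emph{alarm} and stop. False alarms must be rare whenever the LV model holds. Such a seller must either compete with the benchmark or refute the model.

\begin{table}[h]
\centering
\caption{Minimax regret on arbitrary data, with $d$ a sufficiently large power of $\log T$. The best earlier lower bound that we know for either class is $\Omega(T^{2/3})$ \citep{kl03}. The last row refers to LV markets with Lipschitz noise.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Seller & Index (IP) & Partially linear (PL)\\ \hline
May raise an alarm & $\tilde\Theta(T^{5/7})$ & $\tilde\Theta(T^{3/4})$\\ \hline
No alarm & $\tilde\Omega(T^{5/7})$, $\tilde O(T^{3/4})$ & $\tilde\Theta(T^{3/4})$\\ \hline
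No alarm, $\tilde O(T^{2/3})$ regret in LV & $\tilde\Omega(T^{11/15})$, $\tilde O(T^{3/4})$ & $\tilde\Theta(T^{7/9})$\\ \hline
\end{tabular}
\end{table}

\textbf{Summary of Results.}
\begin{enumerate}
\item We prove lower bounds $\tilde\Omega(T^{5/7})$ for IP and $\tilde\Omega(T^{3/4})$ for PL (Corollary~\ref{cor:lower}). So the exponent above $2/3$ that Xu and Wang anticipated does appear once the model is removed, and their discretization method is optimal for PL.
\item We give an algorithm, ``Audit-UCB'', that either competes with $\Pi_{IP}$ at the optimal rate $T^{5/7}$ or refutes the LV model (Theorem~\ref{thm:audit}). It needs no regularity of the noise and no feature distribution.
\item Any $\tilde O(T^{2/3})$ algorithm for LV can be given an $\tilde O(T^{3/4})$ agnostic guarantee against $\Pi_{IP}$ while keeping its rate (Corollary~\ref{cor:both}). For $\Pi_{PL}$ this is impossible, and we determine the whole trade-off (Corollary~\ref{cor:both} and Theorem~\ref{thm:lower}).
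\end{enumerate}
We do not determine the exact exponent of IP without an alarm.

\textbf{Technical Novelty.} At accuracy $1/n$, the features to which an index policy assigns a given price form a union of cells from one of polynomially many partitions (for fixed $d$). Each partition has $O(n)$ cells. Testing all partitions for a deviation from the model is cheaper by a factor $\sqrt n$ than learning one of them. We make such a test tolerate the error of a fitted model, and we sample prices so that testing costs little revenue. In the lower bounds, unknown linear parameters prevent the seller from concentrating samples on any cell. This reduces every adaptive seller to a non-adaptive detection problem.

\section{RELATED WORKS}

\paragraph{Pricing with Linear Valuations.} \citet{kl03} established the $T^{2/3}$ rate without features. Besides the works above, \citet{fan24}, \citet{fan26} and \citet{gong26} study LV-type models with smooth unknown noise. All of these LV guarantees assume a correctly specified model. We borrow regression on uniform prices from \citet{fan24} and \citet{tullii}, optimism on a residual grid from \citet{xw26}, and price markdowns from \citet{xw22}.

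\paragraph{Bandits.} Our $T^{3/4}$ upper bound is the method of \citet{xw22}, based on EXP-4 \citep{auer}, and we claim no novelty for it. \citet{cggg} obtain the same rate against Lipschitz policies of a scalar context. They note that the lower bound of \citet{slivkins} concerns a wider comparison class. Testing a model and switching to a robust algorithm is an established design \citep{bs12,ghosh}. \citet{fkl} select among linear models by estimating a gap faster than a predictor can be learned. Trade-offs between two regret guarantees appear in \citet{lattimore} and \citet{mz21}.

\paragraph{Testing.} The $\sqrt n$ cost of detecting random signs is classical \citep{paninski}. Our test follows the scheme of \citet{adk}: fit the null, then apply a tolerant chi-squared test. We allocate effort across prices by precision sampling \citep{ako}. The PL lower bound uses unpredictable paths \citep{bpp,hm98}, which \citet{achz} applied to non-adaptive detection.

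\section{PRELIMINARIES}

\paragraph{Symbols and Notations.} The letters $C,C_0,C_1,\ldots$ denote large absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\log T$. We write $\lfloor z\rfloor_\gamma=\gamma\lfloor z/\gamma\rfloor$. Revenue is \emph{half-Lipschitz}: $r_t(v')\ge r_t(v)-(v-v')$ for $0\le v'\le v$.

For $\gamma=1/n$, let $\Theta_\gamma$ be a $\gamma$-net of the unit ball that contains $0$ and has at most $(3n)^d$ points. The \emph{cells} of $\theta\in\Theta_\gamma$ are the level sets of $x\mapsto\lfloor x^\top\theta/\gamma\rfloor$ in the unit ball. There are at most $3n$ of them. If $\|\theta-\theta_0\|_2\le\gamma$, then $x^\top\theta_0$ varies by at most $3\gamma$ on each cell of $\theta$.

\paragraph{Summary of Assumptions.} Only boundedness is assumed throughout.
\begin{assumption}[bounded oblivious data]
We have $\|x_t\|_2\le1$ and $y_t,v_t\in[0,1]$. The sequence $(x_t,y_t)_{t\le T}$ is fixed or drawn before the game begins.
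\end{assumption}
An \emph{LV market} is a random sequence of this kind with $y_t=x_t^\top\theta^*+N_t$, where $\|\theta^*\|_2\le1$ and the $N_t$ are i.i.d.\ and independent of the features. In such a market we write $g_t(v)=v\,\P[y_t\ge v\mid x_t]$.

\paragraph{Regret Definitions.} Let $\bar T$ be the round after which the seller raises an alarm, with $\bar T=T$ if there is none. An algorithm is \emph{sound} if its alarm probability is at most $1/100$ in every LV market. An algorithm without an alarm is always sound.
\begin{definition}[Regret in LV]
In an LV market, $Reg_{LV}:=\sum_{t\le\bar T}\big(\max_vg_t(v)-g_t(v_t)\big)$.
\end{definition}
\begin{definition}[Agnostic regret]
$Reg(\Pi):=\sup\E\sum_{t\le\bar T}\big(r_t(\pi(x_t))-r_t(v_t)\big)$, where the supremum is over all $\pi\in\Pi$ and all data sequences.
\end{definition}
\begin{definition}[Auditor]
An algorithm is a $(\Pi,B)$-auditor for horizon $M$ if it has the following properties on at most $M$ rounds.
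\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every fixed sequence and $\pi\in\Pi$, with probability at least $1-M^{-2}$, we have $\sum_{t'\le t}(r_{t'}(\pi(x_{t'}))-r_{t'}(v_{t'}))\le B$ for all $t\le\bar T$.
\item In every LV market, with probability at least $1-M^{-2}$, there is no alarm and $Reg_{LV}\le B$.
\end{enumerate}
\end{definition}

\section{ALGORITHM}

\subsection{Grid-EXP4 for PL}

Let $n=\lceil T^{1/4}\rceil$ and $\gamma=1/n$. Grid-EXP4 runs EXP4.P on the prices $\{0,\gamma,\ldots,1\}$. Its experts are the uniform expert and all policies
\[
x\mapsto\clip\big(\lfloor x^\top\beta\rfloor_\gamma+\psi(\lfloor x^\top\theta/\gamma\rfloor)\big),\qquad \beta,\theta\in\Theta_\gamma,\quad \psi:\{-n,\ldots,n\}\to\gamma\mathbb Z\cap[-1,1].
\]
With $K$ actions, $N$ experts and rewards in $[0,1]$, EXP4.P has regret at most $6\sqrt{KT\ln(N/\delta)}$ with probability at least $1-\delta$ \citep{bllrs}.

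\subsection{Audit-UCB for IP}

The parameters are
\[
n=\lceil T^{2/7}\rceil,\quad\gamma=\frac1n,\quad\tau=\frac1{4n^{1/4}},\quad\delta=\frac{\tau\gamma}{100},\quad\ell=\lceil C_0\ln T\rceil,\quad L=d\ell,\quad\kappa_j=jn\ell^2.
\]
There are three types of rounds: estimation, learning and audit.

\paragraph{Estimating the Index.} Let $\tilde x_t=(x_t,1)$ and $V_t=I+\sum\tilde x_{t'}\tilde x_{t'}^\top$, with the sum over earlier estimation rounds. Round $t$ is an \emph{estimation round} if $(3+\sqrt\ell)\|\tilde x_t\|_{V_t^{-1}}>\delta$. In any other round, set $\hat u_t=\clip\big(\tilde x_t^\top V_t^{-1}\sum\tilde x_{t'}\ind(v_{t'}\le y_{t'})\big)$, with the same range of summation.

\paragraph{Rows and Predictions.} For a \emph{row} $a\in\{0,\ldots,n-1\}$, let $q_t(a)=\hat u_t+k_t(a)\gamma$ be the unique point of $\hat u_t+\gamma\mathbb Z$ in $[a\gamma,(a+1)\gamma)$. We call $k_t(a)\in\{-n,\ldots,n\}$ its \emph{residual}. To \emph{play row $a$}, draw $\zeta\sim\mathrm{Exp}(1)$, put $\tilde v=q_t(a)+\gamma(\zeta-\ell)$, post $\clip(\tilde v)$, and record $o_t=\ind(\tilde v\le y_t)$. This bit is $0$ if $\tilde v>1$, and is the observed sale otherwise.

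Let $m_t(k)$ count the earlier learning rounds played at residual $k$. Let $\hat S_t(k)$ be their average bit, or $0$ if there are none. With $k=k_t(a)$, define
\begin{align*}
\hat\mu_t(a)&=q_t(a)\hat S_t(k), & b_t(a)&=\frac4\tau\sqrt{\frac{\ell}{\max\{1,m_t(k)\}}},\\
U_t&=\max_a\{\hat\mu_t(a)+b_t(a)\}, & s_t(a)&=U_t-\hat\mu_t(a)+\gamma.
\end{align*}
Let $a_t$ attain $U_t$. The \emph{slack} $s_t(a)$ is at least $b_t(a)+\gamma$.

\paragraph{Slots and Tests.} A \emph{slot} is a pair $(j,i)$ with $1\le j\le n$ and $1\le i\le\ell$. Before the game, each slot receives an independent uniform row $a_{j,i}$. An audit round selects slot $(j,i)$ with probability
\[
\rho_t(j,i)=\frac1{\kappa_j\min\{1,s_t(a_{j,i})\}}.
\]
These probabilities sum to at most one, because $\sum_{j,i}1/\kappa_j\le\gamma(1+\ln n)/\ell\le\gamma$.

Fix a slot, and write $a=a_{j,i}$ and $\kappa=\kappa_j$. In an audit round, let $X_t=(q_t(a)o_t-\hat\mu_t(a))/\rho_t(j,i)$ if the slot is selected, and $X_t=0$ otherwise. For a cell $c$ of $\theta\in\Theta_\gamma$, sum over the audit rounds so far with $x_t\in c$ to form
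\[
\hat D_c=\sum X_t,\qquad Q_c=\hat D_c^2-\sum X_t^2,\qquad H_c=n^{3/2}+\sum s_t(a).
\]
Call $c$ \emph{light} if $H_c\le32\kappa L$. Tests (T1) and (T2) are run for every slot and every $\theta\in\Theta_\gamma$. A test \emph{fires} when its inequality holds.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item $\hat D_c>H_c/2+4\kappa L$ for some cell $c$.
\item $\sum_{c\text{ light}}Q_c/H_c>C_1\kappa\sqrt nL^5$.
\item The sum of $U_t-r_t(v_t)$ over the learning and audit rounds so far exceeds $C_2\ell n^{5/2}$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Audit-UCB}
\begin{algorithmic}
\FOR{$t=1$ \textbf{to} $T$}
\IF{$t$ is an estimation round}
\STATE Post a uniform price in $[0,1]$.
\ELSIF{a fresh fair coin shows heads}
\STATE \emph{Learning round:} play row $a_t$ and update $m$ and $\hat S$.
\ELSE
\STATE \emph{Audit round:} select a slot according to $\rho_t$ and play its row. If none is selected, play $a_t$.
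\ENDIF
\STATE Raise the alarm if any test fires.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarding an LV Algorithm}

Let $\cA$ be any algorithm without an alarm, and take a $(\Pi,B_1)$-auditor for a horizon $M\in[\sqrt T,T]$. Put $\rho=M/(2T)$ and $W=CT\ln T/\sqrt M$. The \emph{guarded algorithm} sends each round independently to the auditor with probability $\rho$, and to $\cA$ otherwise. It switches permanently to a fresh Grid-EXP4 with horizon $T$ once the auditor raises its alarm, or has received $M$ rounds, or
\begin{equation}\label{eq:switch}
\rho^{-1}(\text{auditor's revenue so far})-(\text{total revenue so far})>T^{3/4}+B_1+2W.
\end{equation}
The guarded algorithm itself never stops early.

\section{REGRET ANALYSIS}

\subsection{Upper Bounds}

\begin{lemma}[Regret of Grid-EXP4]\label{lem:exp4}
Grid-EXP4 is a $(\Pi_{PL},\tilde O(T^{3/4}+d^{1/2}T^{5/8}))$-auditor for horizon $T$, and it never raises an alarm.
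\end{lemma}
\begin{proof}
We have $\ln N=O((d+n)\ln T)$, so the regret against every expert has the stated order. This holds for all prefixes: set later rewards to zero and take a union bound.

Given $\clip(x^\top\beta_0+\phi(x^\top\theta_0))$, choose net points $\beta,\theta$ within $\gamma$ of $\beta_0,\theta_0$. On a cell $c$, set $\psi=\lfloor\inf_{x\in c}\phi(x^\top\theta_0)\rfloor_\gamma-\gamma$. This expert never prices above the policy, and prices at most $7\gamma$ below it. The half-Lipschitz property gives (i).

In an LV market, take $\beta=0$ and $\theta$ within $\gamma$ of $\theta^*$. On a cell, $x^\top\theta^*$ lies in some interval $[u,u+3\gamma]$. The optimal revenue at index $u$ is at most $3\gamma$ below that at any index in the interval, since we may lower the price by $3\gamma$. The optimal price for $u$, rounded down, therefore loses at most $4\gamma$ throughout the cell. Azuma's inequality gives (ii).
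\end{proof}

\begin{theorem}[Regret of Audit-UCB]\label{thm:audit}
Audit-UCB is a $(\Pi_{IP},O(d^5T^{5/7}\log^7T))$-auditor for horizon $T$.
\end{theorem}
\begin{proof}[Proof Sketch]
Under the model, the enlarged bonus makes every prediction accurate to a $\tau$ fraction of its slack. Summed over $O(n)$ cells, the squared relative errors total $O(\sqrt n)$, which is the noise level of (T2). So no test fires. On arbitrary data, a policy can earn much more than $\sum U_t$ only if some cells exceed their predictions by more than their slack. A slot with index $j$ detects an excess of about $jn^{3/2}$ in its row. Hence some slot detects any total excess above $n^{5/2}$, up to powers of $L$. Finally, (T3) compares $\sum U_t$ with the seller's revenue. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\begin{theorem}[Regret of the guarded algorithm]\label{thm:guard}
Let $T\ge d^4$ and $B_1\ge\sqrt M$. The guarded algorithm has $Reg(\Pi)=\tilde O(T^{3/4}+B_1T/M)$ for $\Pi\subseteq\Pi_{PL}$. Suppose also that, in some LV market, $\cA$ has expected regret at most $B_0$ on every subsequence of rounds chosen independently of the data. Then the guarded algorithm has $\E[Reg_{LV}]=\tilde O(B_0+B_1)$ in that market.
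\end{theorem}
\begin{proof}
Fix a sequence and $\pi\in\Pi$. By Bernstein's inequality, with probability $1-O(1/T)$, the revenue of $\pi$ on every prefix is at most $W$ plus $\rho^{-1}$ times its revenue on the auditor's rounds. By property (i), the latter revenue exceeds the auditor's by at most $B_1$. Consider the last round after which no switching condition holds. Since \eqref{eq:switch} fails there, the regret up to the switch is at most $T^{3/4}+B_1+3W+B_1/\rho+1$. Lemma~\ref{lem:exp4} covers the remaining rounds.

In the LV market, imagine running both components without switching. With probability $1-O(1/T)$, all of the following hold. The auditor receives fewer than $M$ rounds, raises no alarm, and has regret at most $B_1$. On every prefix, $\rho^{-1}$ times its revenue is at most $\sum\max_vg_t(v)+W$, by Freedman's inequality. On every prefix, the total revenue is at least $\sum g_t(v_t)-W$. On this event, \eqref{eq:switch} requires the regret of $\cA$ to exceed $T^{3/4}$. By Markov's inequality, a switch has probability at most $B_0T^{-3/4}+O(1/T)$. After a switch the expected regret is $\tilde O(T^{3/4})$, by Lemma~\ref{lem:exp4}. The expected regret before it is at most $B_0+B_1+O(1)$.
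\end{proof}

\begin{corollary}[Two guarantees at once]\label{cor:both}
Let $T\ge d^4$, and let $\cA$ and $B_0$ be as in Theorem~\ref{thm:guard}.
\begin{enumerate}[label=(\alph*)]
\item One algorithm has $\E[Reg_{LV}]=\tilde O(B_0+d^5T^{9/14})$ and $Reg(\Pi_{IP})=\tilde O(T^{3/4}+d^5T^{26/35})$.
\item For each $B\in[T^{2/3},T^{3/4}]$, one algorithm has $\E[Reg_{LV}]=\tilde O(B_0+\sqrt d\,B)$ and $Reg(\Pi_{PL})=\tilde O(\sqrt d\,TB^{-1/3})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Audit-UCB with $M=\lceil T^{9/10}\rceil$. For (b), use Grid-EXP4 with $M=\lceil B^{4/3}\rceil$.
\end{proof}

Both extra terms in (a) have lower order in $T$, since $9/14<2/3$ and $26/35<3/4$. Theorem~1 of \citet{tullii} gives $B_0=\tilde O(d^{2/3}T^{2/3})$ for arbitrary bounded features and a Lipschitz noise CDF. Theorem~1 of \citet{xw26} gives $B_0=\tilde O(T^{2/3})$, up to problem constants, for arbitrary bounded noise with well-conditioned i.i.d.\ features and their interior-price condition. To use either, append a constant feature to center the noise, and simulate any price outside $[0,1]$ by its clipped value.

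\subsection{Lower Bounds}

One theorem gives all the lower bounds. Let $\nu=5/2$ for $\Pi=\Pi_{IP}$, and $\nu=3$ for $\Pi=\Pi_{PL}$.

\begin{theorem}[Lower bound on the trade-off]\label{thm:lower}
Let $k\ge2$ be an integer, $d\ge2k(k+1)+1$, and $\Lambda=Ck^8T^{4/k}\log^2T$. For every $1\le B\le T^{\nu/(\nu+1)}/\Lambda$ there is an LV market with $\theta^*=0$ such that every sound algorithm with $\E[Reg_{LV}]\le B$ in that market has
\[
Reg(\Pi)\ge TB^{-1/\nu}/\Lambda.
\]
In this market and in the one that witnesses the bound, the pairs $(x_t,y_t)$ are i.i.d.\ and the CDF of $y_t$ given $x_t$ is $5$-Lipschitz.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The LV market has a flat revenue curve with one slightly better price. The alternative adds a narrow ridge of revenue along a hidden policy. For IP, the policy zigzags between two adjacent prices, and finding it takes about $n^{7/2}$ rounds at accuracy $1/n$. For PL, it follows an unpredictable path shifted by an unknown linear function, and finding it takes about $n^4$ rounds. Each round of search costs about $1/n$ when the ridge is absent.

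\begin{corollary}[Lower bounds for IP and PL]\label{cor:lower}
If $\Lambda\le T^{5/7}$, every sound algorithm has $Reg(\Pi_{IP})\ge T^{5/7}/\Lambda$ and $Reg(\Pi_{PL})\ge T^{3/4}/\Lambda$.
\end{corollary}
\begin{proof}
Let $B=T^{\nu/(\nu+1)}/\Lambda$ and suppose $Reg(\Pi)<B$. When $\theta^*=0$ the optimal policy is constant, so it belongs to $\Pi$ and $\E[Reg_{LV}]\le B$. Theorem~\ref{thm:lower} then gives $Reg(\Pi)\ge B$, a contradiction.
\end{proof}

With $k=\lceil\log T\rceil$, the factor $\Lambda$ is $O(\log^{10}T)$. Then Theorem~\ref{thm:audit}, Lemma~\ref{lem:exp4} and Corollary~\ref{cor:both}(b) are tight up to powers of $d$ and $\log T$. Constant $k$ shows that even a bound $f(d)\,T^{3/4-\epsilon}$ for PL, or $f(d)\,T^{5/7-\epsilon}$ for IP, is impossible for any function $f$ and any $\epsilon>0$.

\section{DISCUSSION}

\paragraph{The Minimax Regret of IP.} Without an alarm, the exponent lies between $5/7$ and $3/4$. Test (T2) detects deviations of either sign, so it can refute the model without exposing a better policy. By Theorem~\ref{thm:audit}, a lower bound above $5/7$ must accumulate its regret after the data have been recognized as inconsistent with every LV market.

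\paragraph{Dimension and Computation.} We have not optimized the factor $d^5$. Audit-UCB enumerates $\Theta_\gamma$, so it runs in time $T^{O(d)}$. In a small fixed dimension the exponents may be lower than ours.

\section{CONCLUSION}

The $T^{2/3}$ rate for linear valuations relies on the model being true: its optimal policies cannot be matched at that rate on arbitrary data. A seller can still keep the fast rate while guaranteeing $\tilde O(T^{3/4})$ regret against index policies, because the model can be audited at the optimal rate $T^{5/7}$. Adding a linear term to the benchmark removes this possibility and makes $T^{3/4}$ the minimax rate.

\appendix
\bigskip
{\Huge Appendix}

\section{Proof of Regret of Audit-UCB: Theorem \ref{thm:audit}}\label{app:upper}

For the analysis, let the algorithm continue after an alarm, and condition on the features. Note that $T\le n^{7/2}$. Every failure probability below is $O(T^{-4})$ with as small a constant as needed, once $C_0$ is large.

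The features determine the estimation rounds. Each of them multiplies $\det V_t$ by at least $1+\delta^2/(3+\sqrt\ell)^2$, and $\det V_t\le(1+2T)^{d+1}$. So there are $O(d\ell^2n^{5/2})$ such rounds. Their regret is within the claimed bound, and we omit them from all sums of regret.

Let $\mu_t(a)$ be the expectation of $q_t(a)o_t$ when row $a$ is played. It is taken over $\zeta$ for a fixed sequence, and over $\zeta$ and $y_t$ in an LV market. Suppose $0\le p\le v\le\min\{1,p+3\gamma\}$ and $a=\max\{0,\lfloor p/\gamma\rfloor-1\}$. For a fixed sequence,
\begin{equation}\label{eq:round}
\mu_t(a)\ge r_t(v)-6\gamma.
\end{equation}
This is trivial if $p<\gamma$. Otherwise $v-5\gamma\le q_t(a)\le v$ and $\P[\zeta>\ell]\le\gamma$. In an LV market the same holds with $g_t$ in place of $r_t$.

\subsection{The Cell Tests}

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance $V$, has absolute value at most $\sqrt{2VL}+2bL/3$ with probability at least $1-2e^{-L}$.

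\begin{lemma}[Tolerant test]\label{lem:test}
Let $n\le\kappa\le n^2L^2$. Let independent variables $X_t$ with $|X_t|\le\kappa$ and $|\E X_t|\le1$ be partitioned into at most $3n$ cells. Let the numbers $H_c$ be deterministic, with
\[
H_c\ge\max\Big\{n^{3/2},\ |c|/n,\ \kappa^{-1}\textstyle\sum_{t\in c}\E X_t^2\Big\},
\]
and put $D_c=\E\hat D_c$. With probability $1-O(ne^{-L})$, both statements below hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $|D_c|\le\tau H_c$ for every $c$, neither (T1) nor (T2) fires.
\item If neither fires, then $\sum_c(D_c-H_c)_+=O(\kappa\sqrt nL^5)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w_t=X_t-\E X_t$ and $E_c=\hat D_c-D_c$. Bernstein's inequality gives, for all cells,
\begin{equation}\label{eq:cell}
|E_c|\le\sqrt{2\kappa H_cL}+4\kappa L/3\le H_c/4+4\kappa L.
\end{equation}
Let $\cD=\sum_{\text{light}}D_c^2/H_c$. We claim that
\begin{equation}\label{eq:chi}
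\Big|\sum_{\text{light}}Q_c/H_c-\cD\Big|\le\cD/2+C\kappa\sqrt nL^5.
\end{equation}
We may assume that a light cell exists, so $n^{3/2}\le32\kappa L$. The difference on the left equals
\[
2\sum_{\text{light}}\frac{D_cE_c}{H_c}+\sum_{\text{light}}Z_c,\qquad Z_c:=\frac{E_c^2-\sum_{t\in c}X_t^2}{H_c}.
\]
The sum $\sum D_cE_c/H_c$ has variance at most $\kappa\cD$. Its independent terms $w_tD_c/H_c$ are bounded by $2\kappa\sqrt{\cD/n^{3/2}}\le2n^{1/4}L\sqrt{\kappa\cD}$. So its absolute value is at most $3n^{1/4}L^2\sqrt{\kappa\cD}\le\cD/4+9\kappa\sqrt nL^4$.

For the second sum, expand within a cell:
\[
H_cZ_c=\sum_{t\ne t'}w_tw_{t'}-2\sum_tw_t\E X_t-\sum_t(\E X_t)^2.
\]
The two random sums have variances at most $2\kappa^2H_c^2$ and $4\kappa H_c$. Hence $\mathrm{Var}(Z_c)\le12\kappa^2$ and $|\E Z_c|\le|c|/H_c\le n$. The means total at most $3n^2\le96\kappa\sqrt nL$ in absolute value.

In a light cell, \eqref{eq:cell} gives $|E_c|\le12\kappa L$, and Bernstein's inequality gives $\sum X_t^2=O(\kappa^2L)$. Thus, except with probability $4e^{-L}$, we have $|Z_c|=O(\kappa^2L^2/n^{3/2})\le b$, where $b=O(\kappa\sqrt nL^4)$. Clipping $Z_c$ to $[-b,b]$ does not increase its variance. By Cauchy--Schwarz, it changes the mean by $O(\kappa e^{-L/2})=O(\kappa/n)$. The clipped variables are independent, so their sum deviates from its mean by $O(\kappa\sqrt{nL}+bL)$. This proves \eqref{eq:chi}.

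For (a), inequality \eqref{eq:cell} and $\tau\le1/4$ rule out (T1). Also $\cD\le3n\tau^2\cdot32\kappa L=6\kappa\sqrt nL$, so \eqref{eq:chi} rules out (T2) for large $C_1$.

For (b), silence of (T1) gives $D_c\le3H_c/4+8\kappa L$. Hence $D_c\le H_c$ in every cell that is not light. The light cells contribute at most $\cD$, since $(D_c-H_c)_+\le D_c^2/H_c$. Silence of (T2) and \eqref{eq:chi} bound $\cD$ as required.
\end{proof}

To apply the lemma, condition on the fair coins, on everything drawn in estimation and learning rounds, and on the slots' rows. Audit outcomes never update the predictions, so all $\hat\mu_t$ and $s_t$ are now fixed. For a given slot with row $a$, the $X_t$ are independent and satisfy
\[
\E X_t=\mu_t(a)-\hat\mu_t(a),\qquad|X_t|\le\kappa,\qquad\E X_t^2\le\kappa s_t(a).
\]
Since $s_t(a)\ge1/n$, the hypotheses hold. A union bound makes the conclusions valid for all $T$ prefixes, all $n\ell$ slots and all $\theta\in\Theta_\gamma$.

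\subsection{LV Markets}

Put $\mu_t^*=\max_a\mu_t(a)$ and $\gap_t(a)=\mu_t^*-\mu_t(a)$.

\begin{lemma}[Relative accuracy]\label{lem:pred}
In an LV market, with probability $1-O(T^{-4})$, all rows in all learning and audit rounds satisfy
\[
\mu_t^*\le U_t+\gamma,\qquad|\hat\mu_t(a)-\mu_t(a)|\le\tau s_t(a),\qquad\gap_t(a)\le2s_t(a).
\]
\end{lemma}
\begin{proof}
Let $u_t=\E y_t=\tilde x_t^\top\tilde\theta$, where $\tilde\theta=(\theta^*,\E N_1)$ has norm at most $3$. A uniform price sells with probability $u_t$. The ridge estimate has bias at most $3\|\tilde x_t\|_{V_t^{-1}}$. By Hoeffding's inequality, its random error is at most $\sqrt\ell\|\tilde x_t\|_{V_t^{-1}}$. Hence $|\hat u_t-u_t|\le\delta$ outside estimation rounds.

Let $\xi=N_1-\E N_1-\gamma(\zeta-\ell)$ and $S(w)=\P[\xi\ge w]$. Fix $t$ and $a$, and put $q=q_t(a)$ and $w=q-u_t$. Then $\mu_t(a)=qS(w)$. Each earlier bit recorded at the same residual has conditional mean $S(w')$ for some $w'\in I:=[w-2\delta,w+2\delta]$. By Azuma's inequality and a union bound over residuals and sample counts,
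\[
|\hat\mu_t(a)-\mu_t(a)|\le\tau b_t(a)/4+q\,\P[\xi\in I].
\]
The variable $\xi$ has no atoms. Since $\zeta$ is memoryless, $\P[\xi\in I-h]\ge e^{-h/\gamma}\P[\xi\in I]$ for $h\ge0$. At least $\gamma/(8\delta)$ of the translates $I-4\delta,I-8\delta,\ldots$ lie in $[w-\gamma,w]$. Therefore
\[
\P[\xi\in I]\le\frac{8e\delta}\gamma\big(S(w-\gamma)-S(w)\big)\le\frac\tau4\big(S(w-\gamma)-S(w)\big).
\]
For $a\ge1$ we have $\mu_t(a-1)=(q-\gamma)S(w-\gamma)$, so $q(S(w-\gamma)-S(w))\le\gap_t(a)+\gamma$. This also holds for $a=0$, where $q<\gamma$. Thus the error $\epsilon=|\hat\mu_t(a)-\mu_t(a)|$ satisfies
\begin{equation}\label{eq:err}
\epsilon\le(\tau/4)\big(b_t(a)+\gap_t(a)+\gamma\big).
\end{equation}
At an optimal row, \eqref{eq:err} gives $\mu_t^*\le U_t+\gamma$. For any row it follows that $\gap_t(a)\le s_t(a)+\epsilon$. Substituting this and $b_t(a)+\gamma\le s_t(a)$ into \eqref{eq:err} gives $\epsilon\le\tau s_t(a)$. The last claim follows.
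\end{proof}

The lemma gives $|D_c|\le\tau H_c$ in every cell. By Lemma~\ref{lem:test}(a), (T1) and (T2) never fire.

Next we bound the revenue. Since $s_t(a_t)=b_t(a_t)+\gamma$, we have $U_t-\mu_t(a_t)\le2b_t(a_t)+\gamma$. The expected additional loss from selecting a slot is at most
\[
\sum_{j,i}\rho_t(j,i)\min\{1,2s_t(a_{j,i})\}\le2\sum_{j,i}1/\kappa_j\le2\gamma.
\]
Playing row $a$ always earns at least $q_t(a)o_t-\gamma\ell$. Hence the conditional mean of $U_t-r_t(v_t)$ is at most $2b_t(a_t)+(\ell+3)\gamma$. The same holds for $U_t-g_t(v_t)$.

There are at most $3n$ residuals, so the bonuses $b_t(a_t)$ of the learning rounds sum to at most
\[
(4/\tau)\sqrt\ell\,\big(3n+2\sqrt{3nT}\big)=O(\sqrt\ell\,n^{5/2}).
\]
Each bonus is $O(n^{1/4}\sqrt\ell)$ and is determined before that round's coin. So the sum over audit rounds differs from this sum by $O(\ell n^2)$, by Azuma's inequality. A further application shows that $\sum(U_t-r_t(v_t))$ and $\sum(U_t-g_t(v_t))$ are at most $O(\ell n^{5/2})$ on every prefix. Thus (T3) never fires if $C_2$ is large. Finally, \eqref{eq:round} gives $\max_vg_t(v)\le\mu_t^*+6\gamma\le U_t+7\gamma$. This proves property (ii).

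\subsection{Arbitrary Sequences}

Fix a sequence and a policy $\pi(x)=\phi(x^\top\theta_0)$. Choose $\theta\in\Theta_\gamma$ within $\gamma$ of $\theta_0$, and fix a prefix of the game. For each cell $c$ of $\theta$ and each row $a$, sum over the audit rounds of this prefix in $c$ to define
\[
D_{c,a}=\sum\big(\mu_t(a)-\hat\mu_t(a)\big),\qquad H_{c,a}=n^{3/2}+\sum s_t(a).
\]
Let $e(a)=\sum_c(D_{c,a}-H_{c,a})_+$. These numbers are independent of the slots' rows. By Lemma~\ref{lem:test}(b), if no test fires at the end of the prefix, then $e(a_{j,i})\le jK$ for every slot, where $K=O(n^{3/2}\ell^2L^5)$.

Suppose that $\sum_ae(a)>2nK$. Let $p_j$ be the fraction of rows with $e(a)>jK$. If some row has $e(a)>nK$, then every $p_j\ge1/n$. Otherwise $\sum_{j\le n}p_j\ge\frac1n\sum_a(e(a)/K-1)$. In both cases $\sum_{j\le n}p_j\ge1$. So all slots satisfy $e(a_{j,i})\le jK$ with probability at most $\prod_j(1-p_j)^\ell\le e^{-\ell}$. By a union bound, we may assume that $\sum_ae(a)\le2nK$ on every prefix at whose end no test fires.

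Take such a prefix. The policy varies by at most $3\gamma$ on a cell $c$, so \eqref{eq:round} supplies one row $a_c$ with $r_t(\pi(x_t))\le\mu_t(a_c)+6\gamma$ throughout $c$. Since $\hat\mu_t(a)+s_t(a)=U_t+\gamma$,
\begin{align*}
\sum_{\text{audit}}\big(r_t(\pi(x_t))-U_t\big)&\le7\gamma T+\sum_c\big(D_{c,a_c}-H_{c,a_c}+n^{3/2}\big)\\
&\le10n^{5/2}+\sum_ae(a)=O(nK).
\end{align*}
Each summand on the left is $O(n^{1/4}\sqrt\ell)$ and is determined before the coin. So the corresponding sum over learning rounds is larger by at most $O(\ell n^2)$. Since (T3) has not fired, the regret on the prefix is $O(nK)=O(d^5\ell^7n^{5/2})$. The round that triggers an alarm adds at most one. This proves property (i). \qed

\section{Proof of Lower Bound: Theorem \ref{thm:lower}}\label{app:lower}

Let $p=k(k+1)$ and $\Lambda_0=C_3p^4T^{4/k}\log^2T$. Set
\[
n=\lceil(C_4B\Lambda_0)^{1/\nu}\rceil,\quad\gamma=\frac1{32n},\quad\eta=\frac\gamma{16},\quad M=\Big\lceil\frac{800B}\eta\Big\rceil,\quad J=\lfloor\log_2n\rfloor+1.
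\]
For large $C_4$ we have $M\le n^{\nu+1}/\Lambda_0$. Take $\Lambda/\Lambda_0$ to be at least a large constant. The assumption on $B$ then gives $n\le M\le T/20$. Put $m=\lfloor n^{3/2}\rfloor$ for IP and $m=\lfloor n^2/J^2\rfloor$ for PL. For large $C_3$, we have $n\ge p$ and $m\ge2k$.

\subsection{The Markets}

Draw $(z^0,z,z')$ uniformly from $[0,1]\times[0,1]^p\times[0,1]^p$. The feature is $x=(z^0,z,z')/\sqrt{2p+1}$, padded with zeros. We specify valuations through revenue curves $R(x,v)=v\,\P[y\ge v\mid x]$. Let $\Delta(s)=\max\{0,1-|2s-1|\}$ be the tent on $[0,1]$. The LV market of the theorem, which we call the \emph{null}, has
\[
R_0(v)=\min\{v,\tfrac14,1-v\}+\frac\eta8\,\Delta\Big(\frac{v-1/4}\gamma\Big).
\]
A round is \emph{exploratory} if its price lies in $[1/2,3/4]$. Under the null, each such round has regret $\eta/8$.

To define a random alternative, draw $\omega,\omega'$ uniformly from $[0,1]^p$ and $A$ uniformly from $\{0,\ldots,n-1\}$, independently. Put
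\[
h=\omega^\top z/p+z^0/n,\qquad h'=\omega'^\top z'/p.
\]
Then $h/3=x^\top\theta$ and $h'/8=x^\top\beta$ for vectors $\theta,\beta$ of norm at most one. The \emph{column} of $x$ is $i=\lfloor nh\rfloor\in\{0,\ldots,n\}$. Call $x$ \emph{active} if $nh-i<1/2$. Because of $z^0$, this has probability exactly $1/2$ for every $\omega$. At inactive features, the alternative has $R=R_0$. At active features it is defined as follows.

\paragraph{IP.} Draw independent uniform signs $\sigma_0,\ldots,\sigma_n$. With $s=(v-1/2)/\gamma-2A$, let
\[
R(x,v)=R_0(v)+\eta\,\sigma_i\,\psi,\qquad\psi=\Delta(s)-\Delta(s-1).
\]
If $\psi\ne0$, we say that $(x,v)$ \emph{reads the site} $i$.

\paragraph{PL.} Draw independent uniform $\xi_{j,b}\in[0,1]$, and define the path
\[
a_i=A+\Big\lfloor\frac1J\sum_{l=1}^i\sum_{j=0}^{J-1}\xi_{j,\lceil l/2^j\rceil}\Big\rfloor\in\{0,\ldots,2n-1\}.
\]
Its increments are $0$ or $1$. Put $\sigma_{(i,a)}=\ind(a=a_i)$. With $s=(v-1/2-h'/8)/\gamma$ and $a=\lfloor s\rfloor$, let
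\[
R(x,v)=R_0(v)+\eta\,\sigma_{(i,a)}\,\psi,\qquad\psi=\Delta(s-a).
\]
If $0\le a<2n$, we say that $(x,v)$ \emph{reads the site} $(i,a)$.

Only exploratory rounds read sites. On $[1/4,3/4]$, every curve is within $\eta$ of $1/4$ and has slope at most $1/8$ in absolute value. Hence $R(x,v)/v$ is non-increasing and $5$-Lipschitz, and falls from $1$ to $0$. All these curves therefore define valid markets.

Each alternative has a policy $\pi\in\Pi$ with expected revenue $1/4+\eta/2$. Indeed, at active features let it post the price at the top of the positive tent. Interpolate its link linearly across the inactive halves of the columns, and extend it by constants. The link changes by at most $\gamma$ over an interval of $x^\top\theta$ of length $1/(6n)$, so it is $1$-Lipschitz.

\subsection{Reduction to a Non-adaptive Experiment}

Give each site $c$ a tape of signs with mean $\gamma\sigma_c$, all independent given $\sigma$. When a round reads $c$, take the next sign $Y$ from that tape and make a sale with probability $(1/4+\psi Y/16)/v\in[0,1]$. In other rounds use $R_0(v)/v$. This reproduces the alternative exactly. With fair tapes it reproduces the null.

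Let $P_1$ and $P_0$ be the laws of the first $m$ entries of all tapes, under the random alternative and under the null respectively. If $\sigma'$ is an independent copy of $\sigma$ and $\lambda=m\gamma^2$, then
\[
1+\chi^2(P_1\|P_0)=\E\prod_c(1+\gamma^2\sigma_c\sigma'_c)^m\le\E\exp\Big(\lambda\sum_c\sigma_c\sigma_c'\Big).
\]

\begin{lemma}[Short tapes are uninformative]\label{lem:tv}
The total variation distance between $P_1$ and $P_0$ is at most $0.05$.
\end{lemma}
\begin{proof}
It suffices to show $\chi^2\le0.01$. For IP, the right side above is $\cosh(\lambda)^{n+1}\le e^{n\lambda^2}$, and $\lambda\le n^{-1/2}/1024$.

For PL, the uniform $A$ gives $\P[a_i=a]\le1/n$. For $g\ge1$, the set $\{i+1,\ldots,i+g\}$ contains a full dyadic block of length $2^j>g/4$. The variable $\xi_{j,b}$ of that block does not affect $a_0,\ldots,a_i$. It enters the sum defining $a_{i+g}$ with coefficient $2^j/J$. Conditioning on all the other variables shows that
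\[
\P[a_{i+g}=a\mid a_0,\ldots,a_i]\le4J/g.
\]
Now $\sum_{g\le n}4J/g\le4J^2$ and $\lambda\le1/(1024J^2)$. Describe a set of columns by its first element and its successive gaps. This gives
\[
\chi^2\le\sum_{S\ne\emptyset}(e^\lambda-1)^{|S|}\,\P[a_i=a_i'\text{ for all }i\in S]\le\sum_{s\ge1}(2\lambda)^s\,\frac{n+1}n\,(4J^2)^{s-1}\le0.01.\qedhere
\]
\end{proof}

It remains to show that the seller does not read past these $m$ entries. The next lemma allows the seller to choose freely which rounds to explore.

\begin{lemma}[Hidden projections]\label{lem:spread}
Let $\Gamma=30p^2T^{1/k}$. With probability at least $1-10^{-4}$ over $z_1,\ldots,z_T$, the variables $\omega^\top z_t/p$ of any $k$ distinct rounds have joint density at most $\Gamma^k$ over the draw of $\omega$.
\end{lemma}
\begin{proof}
Let $2r=(200\sqrt p\,T)^{-1/k}$. The points of the cube within distance $r$ of a given subspace of dimension at most $k$ have volume at most $(2\sqrt p)^k(2r)^{p-k}=(100T)^{-k}$. So, except with probability $100^{-k}$, each $z_t$ is at distance at least $r$ from the span of any $k-1$ others. Then any $k$ of them have Gram determinant at least $r^{2k}$. By the Cauchy--Binet formula, their $k\times p$ matrix has a $k\times k$ minor of absolute value at least $(r/\sqrt p)^k$. Condition on the coordinates of $\omega$ outside that minor. The density is at most $(p^{3/2}/r)^k\le\Gamma^k$.
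\end{proof}

Let $\cG$ be the event that there is no alarm, at most $M$ rounds are exploratory, and no site is read more than $m$ times.

\begin{lemma}\label{lem:null}
Under the null, $\P[\cG]\ge0.95$.
\end{lemma}
\begin{proof}
An alarm has probability at most $0.01$. The expected number of exploratory rounds is at most $8B/\eta$, so it exceeds $M$ with probability at most $0.01$.

Condition on the features, prices and sales, and suppose the conclusion of Lemma~\ref{lem:spread} holds for both $z$ and $z'$. Under the null, $(\omega,\omega',A)$ is independent of this transcript. Consider only the first $M$ exploratory rounds. If a site is read more than $m\ge2k$ times, then at least $(m/2)^k$ ordered $k$-tuples of distinct rounds read it.

For PL, reading a given site confines each of $\omega^\top z_t/p$ and $\omega'^\top z'_t/p$ to a fixed interval of length at most $1/n$. A given tuple does so with probability at most $(\Gamma/n)^{2k}$. By Markov's inequality, the site is read more than $m$ times with probability at most $(2M\Gamma^2/(mn^2))^k$.

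For IP, the $n$ values of $A$ correspond to disjoint price bands. With probability at least $0.99$, the chosen band contains at most $100M/n$ of these rounds. Given such an $A$, the same argument bounds the probability by $(200M\Gamma/(mn^2))^k$.

There are at most $4n^2$ sites. Since $M\le n^{\nu+1}/\Lambda_0$ and $n\le T$,
\[
4n^2\Big(\frac{200M\Gamma^2}{mn^2}\Big)^k\le4T^2\Big(\frac{400J^2\Gamma^2}{\Lambda_0}\Big)^k\le0.01
\]
for large $C_3$. Adding the failure probabilities proves the lemma.
\end{proof}

\subsection{Completing the Proof}

The rule that assigns a site and a value $\psi$ to $(x,v)$ depends only on $(\omega,A)$ for IP, and only on $(\omega,\omega')$ for PL. In each case it is independent of $\sigma$. We can decide whether $\cG$ occurs from this rule, the features, the auxiliary randomness, and the first $m$ entries of each tape: simulate the game, and declare failure if another entry is requested. Lemmas~\ref{lem:tv} and~\ref{lem:null} therefore give $\P[\cG]\ge0.9$ under the random alternative.

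It follows that $\E\bar T\ge0.9T$, and that the expected number of exploratory rounds is at most $M+0.1T\le0.15T$. An exploratory round earns at most $1/4+\eta$ in expectation, and any other round earns at most $1/4+\eta/8$. The event $\{t\le\bar T\}$ is determined before round $t$. Hence the expected regret against $\pi$ is at least
\[
\Big(\frac\eta2-\frac\eta8\Big)\,0.9T-0.15\,\eta T\ge\frac{\eta T}6\ge\frac{TB^{-1/\nu}}\Lambda.
\]
Some alternative attains this average. \qed

\section{Index Policies Are Optimal LV Policies}\label{app:link}

\begin{lemma}
For each $1$-Lipschitz $\phi:[-1,1]\to(0,1]$, there is a bounded noise $N$ such that $\phi(u)$ maximizes $v\,\P[u+N\ge v]$ over $v\ge0$ for every $u\in[-1,1]$.
\end{lemma}
\begin{proof}
Let $G(u)=\phi(1)\exp(-\int_u^1ds/\phi(s))$ and $q=G'=G/\phi$. Then $q(1)=1$, and $q'=G(1-\phi')/\phi^2\ge0$ almost everywhere. So $G$ is convex. Define
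\[
S(w)=\max\{q(u'):\phi(u')-u'\ge w\},
\]
with $S(w)=0$ if the set is empty. This function is non-increasing, and is left-continuous by compactness. It equals $1$ for $w\le-1$ and $0$ for $w>2$. Thus $S(w)=\P[N\ge w]$ for a bounded $N$. If $u'$ attains $S(v-u)$, then
\[
vS(v-u)\le(u+\phi(u')-u')\,q(u')=G(u')+G'(u')(u-u')\le G(u).
\]
The price $\phi(u)$ earns at least $\phi(u)q(u)=G(u)$, so it is optimal.
\end{proof}

\end{document}
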